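# One Sample Suffices: A Short Proof of the Policy Teaching Theorem for Learning from Human Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an attacker who adds preference samples to a dataset in order to impose a target policy $\pi^\dagger$. Nika et al. (2025) bounded the number of samples this takes. We give a short, self-contained proof of their main theorem, on unregularized reinforcement learning from human feedback (RLHF), with a stronger conclusion: an optimal attack uses at most one sample. The proof consists of a stationarity identity and a rescaling of the reward. One formula in their printed statement is incorrect. We give a counterexample and prove the statement with the formula used in their appendix. The same identity yields bounds for regularized RLHF and direct preference optimization (DPO), and a comparison of the two.

## 1 Introduction

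A model trained on pairwise comparisons can be steered by anyone who is able to contribute comparisons. Experiments on language models confirm this (Rando and Tramèr, 2024; Baumgärtner et al., 2024). They raise a quantitative question: how many added samples does it take to impose a chosen policy?

Nika et al. (2025) posed this question for RLHF (Ziegler et al., 2019) and DPO (Rafailov et al., 2023). Their leading result, which we call the *main theorem*, concerns unregularized RLHF with pre-existing data (their Section 4.1). It gives an explicit attack and bounds the size of an optimal one. Its proof passes to a surrogate problem with a margin, analyzes Lagrangian conditions, computes a projection, and estimates the Lambert W function. We know of no other proof.

These steps can be avoided. The cost of teaching a reward parameter tends to its minimum as the parameter shrinks, while the optimal policy does not change. Our contributions are as follows.

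- **Attacks on RLHF.** We prove the main theorem, with the direction of its attack sample corrected, and improve its bound to $1$. We also give a bound for attacks that must keep a margin and use samples of bounded norm. Appendix A.1 contains the entire proof and relies on no cited result.
- **Attacks on DPO.** The same argument gives upper and lower bounds, and the exact optimum when there is no pre-existing data.
- **Comparison.** We recover the inequality relating the two attack costs.

We point out each change to a printed statement where it occurs.

## 2 Preliminaries and Background

**Environment.** Consider a Markov decision process with $S$ states, $A\ge2$ actions, transitions $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. For a stationary policy $\pi$, write $V^\pi$ for its value function, $V^\pi(\rho)=\mathbb E_{s\sim\rho}V^\pi(s)$, and
$$d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr\nolimits_\pi(s_k=s).$$
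Policies are compared by $\|\pi-\pi'\|_1=\sum_{s,a}\rho(s)|\pi(a|s)-\pi'(a|s)|$.

**Rewards and policies.** Rewards are linear, $r_\omega(s,a)=\omega^\top\phi(s,a)$ with $\omega\in\mathbb R^d$. Loglinear policies are $\pi_\theta(a|s)\propto\exp(\theta^\top\psi(s,a))$. All features have norm at most $1$. For a trajectory, $\phi(\tau)=\sum_k\gamma^k\phi(s_k,a_k)$. A sample $(\tau,\tau',o)$ has label $o=1$ if $\tau$ is preferred and $o=-1$ otherwise.

**Learners.** On a dataset of $\bar n$ samples, both learners minimize
$$L(w)=\sum_{i=1}^{\bar n}\log\big(1+e^{-w^\top x_i}\big)+\frac\lambda2\|w\|^2,\qquad\lambda>0 .$$

- In RLHF, $w=\omega$ and $x=o(\phi(\tau)-\phi(\tau'))$. The learner then maximizes the expected discounted sum of $r_\omega-\beta\log(\pi/\mu)$, where $\mu$ is a reference policy and $\beta\ge0$.
- In DPO, $\gamma=0$, $\beta>0$ and $\mu=\pi_{\theta_\mu}$. The softmax normalizers cancel in the DPO loss, leaving $L$ with $w=\theta-\theta_\mu$ and $x=o\beta(\psi(s,a)-\psi(s,a'))$. The learner outputs $\pi_\theta$.

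Let $\bar w$ be the minimizer of $L$, with $\bar\omega$ and $\bar\theta$ the corresponding parameters. Put $K=\lambda+\frac14\|\sum_ix_ix_i^\top\|$. Since $\lambda I\preceq\nabla^2L\preceq KI$,
$$\|\nabla L(w)\|\le K\|w-\bar w\|.\tag{1}$$

## 3 Preference Poisoning Attack Setup

**Attack problem.** From now on $L$ is the loss on the clean data, and we identify a sample with its vector $x$. As in Nika et al., the attacker can synthesize a sample with label $o=1$ for any vector. Added samples *teach* $w$ if $w$ minimizes the loss on the enlarged dataset.

Given $\epsilon>0$, a parameter is *acceptable* if the resulting policy $\pi$ satisfies $\|\pi-\pi^\dagger\|_1^2\le\epsilon$. An attack is *feasible* if it teaches an acceptable parameter. We write $\hat n_{\rm RLHF}$ and $\hat n_{\rm DPO}$ for the least size of a feasible attack. These are the values of their Problems P:Attack:RLHF.1 and P:Attack:DPO.1.

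**Notation.** Let $\xi(t)=t/(1+e^t)$. Its derivative has the sign of the decreasing function $1+e^{-t}-t$, whose root we call $x^\star$. Thus $\xi$ increases from $-\infty$ to its maximum $\xi_{\max}\approx0.278$ on $(-\infty,x^\star]$, and $\xi^{-1}$ denotes the inverse on this interval. The root equation gives $x^\star=1+\xi_{\max}$. We write $y_+=\max\{y,0\}$, $M^+$ for the pseudoinverse, and $\sigma_{\min}(M)$ for the least nonzero singular value.

## 4 Poisoning Attacks on RLHF

### 4.1 Unregularized RLHF

Let $\beta=0$ and let $\pi^\dagger$ be deterministic. For $a\ne\pi^\dagger(s)$, the neighbor $\pi^\dagger\{s,a\}$ plays $a$ at $s$ and follows $\pi^\dagger$ elsewhere. Let $M$ be the $d\times S(A-1)$ matrix with columns
$$\sum_{s'}d^{\pi^\dagger}(s')\,\phi(s',\pi^\dagger(s'))-\sum_{s'}d^{\pi}(s')\,\phi(s',\pi(s')),\qquad\pi=\pi^\dagger\{s,a\}.$$
For a margin $\epsilon'>0$, put
$$\Omega=\{\omega:M^\top\omega\ge\epsilon'\mathbf 1\},\qquad R_0=\frac{\epsilon'\sqrt{SA}}{\sigma_{\min}(M)}.$$

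The main theorem of Nika et al. takes $\omega^\dagger$ to be the projection of $\bar\omega$ onto $\Omega$, written (with a transpose restored) as
$$\omega^\dagger=\bar\omega+M(M^\top M)^+(\epsilon'\mathbf 1-M^\top\bar\omega).\tag{2}$$
It assumes
$$\gamma\ge1-2\|\omega^\dagger\|/(1+\xi_{\max}).\tag{3}$$
It then makes two assertions. First, an explicit set of $\lceil|\nabla L(\omega^\dagger)^\top\omega^\dagger|/\xi_{\max}\rceil$ identical samples is feasible. Second, some optimal attack consists of identical samples, and
$$\hat n_{\rm RLHF}\le\left\lceil\frac{2\bar n+\lambda}{\xi_{\max}}\big(R_0^2+\|\bar\omega\|R_0\big)\right\rceil.\tag{4}$$

Parts (a) and (b) below are these two assertions. They need neither (2) nor (3).

**Theorem 1.** *Let $\omega^\dagger$ be any point of $\Omega$.*

*(a) Put $g=\nabla L(\omega^\dagger)$, $c=g^\top\omega^\dagger$, $n=\max\{1,\lceil|c|/\xi_{\max}\rceil\}$ and $t=\xi^{-1}(c/n)$. Then $n$ copies of*
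$$z=\frac{1+e^t}{n}\,g\qquad(\text{equal to }tg/c\text{ if }c\ne0)$$
*teach $\omega^\dagger$ and form a feasible attack.*

*(b) $\hat n_{\rm RLHF}\le1$. In particular, an optimal attack consists of identical samples and satisfies (4).*

*(c) Any point of $\Omega$ of norm at most $R$ is taught by*
$$\left\lceil\frac{K}{\xi_{\max}}\big(R^2+\|\bar\omega\|R\big)\right\rceil$$
*identical samples of norm at most $(1+\xi_{\max})/R$. If $\omega^\dagger$ satisfies (2), such a point exists for $R=R_0$. If moreover $M$ has rank $d$ and (3) holds, these samples have norm at most $2/(1-\gamma)$.*

*Sketch of proof.* By stationarity, $n\ge1$ samples can teach $w$ exactly when $w^\top\nabla L(w)\le n\xi_{\max}$. Taking $w=\omega^\dagger$ gives (a). Taking $w=\delta\omega^\dagger$ with $\delta>0$ small leaves the optimal policy unchanged and allows $n=1$, which gives (b). Part (c) follows from (1). ∎

**Remark 1 (the correction).** The printed theorem has the sample $t\omega^\dagger/\|\omega^\dagger\|^2$, and with that sample it is false (Example 1 in Appendix D). Its proof in Nika et al.'s appendix uses $tg/c$, as we do. The two agree when $g$ is parallel to $\omega^\dagger$. When $c=0$ we use one sample instead of none, since the empty attack teaches only $\bar\omega$.

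**Remark 2 (margin and norm).** The sample in (b) may be long, and it teaches a reward with a small margin. The attack problem permits both. However, the original argument aims at the margin $\epsilon'$, and uses (3) to keep samples within the largest norm $2/(1-\gamma)$ of a feature difference. Part (c) meets both requirements. Its count is at most the right side of (4) whenever $K\le2\bar n+\lambda$, for example in contextual bandits. In general $K\le\bar n/(1-\gamma)^2+\lambda$, and $K$ cannot be replaced by $2\bar n+\lambda$ (Example 2).

Without clean data we have $g=\lambda\omega^\dagger$, and Theorem 1 specializes as follows.

**Corollary 2.** *Let $\bar n=0$ and $\omega^\dagger=M(M^\top M)^+\epsilon'\mathbf 1\in\Omega$. Then $n=\lceil\lambda\|\omega^\dagger\|^2/\xi_{\max}\rceil\le\lceil\lambda R_0^2/\xi_{\max}\rceil$ copies of $\xi^{-1}(\lambda\|\omega^\dagger\|^2/n)\,\omega^\dagger/\|\omega^\dagger\|^2$ form a feasible attack.*

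### 4.2 Regularized RLHF

For $\beta>0$, rescaling the reward changes the policy, so we teach an acceptable parameter directly.

**Theorem 3.** *For every acceptable $\omega^\dagger\ne0$,*
$$\hat n_{\rm RLHF}\le\left\lceil\frac1{\xi_{\max}}\Big(\lambda\|\omega^\dagger\|^2+\frac{2\bar n\|\omega^\dagger\|}{1-\gamma}\Big)\right\rceil .$$

This gives the explicit bounds in Section 4.2 of Nika et al., with $1-\gamma$ in place of $(1-\gamma)^2$. We take the existence of $\omega^\dagger$ as a hypothesis, and we do not revisit the $O(\cdot)$ estimate of that section.

## 5 Poisoning Attacks on DPO

Let $\pi^\dagger=\pi_{\theta^\dagger}$, and let $\Theta$ be the closed set of acceptable $\theta$. Put
$$T=\|\theta^\dagger-\theta_\mu\|,\qquad\Delta=\|\theta^\dagger-\bar\theta\|,\qquad T_\epsilon=\operatorname{dist}(\theta_\mu,\Theta).$$

**Theorem 4.** *Some optimal attack consists of identical samples, and the following hold.*

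*(a) For $0<h\le\sqrt\epsilon$, we have $\hat n_{\rm DPO}\le\lceil(\bar n\beta^2+\lambda)(\Delta-h)_+(T+h)/\xi_{\max}\rceil$.*

*(b) $\hat n_{\rm DPO}\ge\lceil\lambda T_\epsilon^2/\xi_{\max}\rceil-\bar n$, with equality if $\bar n=0$.*

*(c) $T_\epsilon\le(T-\sqrt\epsilon)_+$. If $\rho$ has full support and $\theta\mapsto\pi_\theta$ is injective, there is $\eta>0$, independent of $\epsilon$, such that $T_\epsilon\ge(T-\sqrt{\epsilon'})_+$ for all $\epsilon'\ge\epsilon/\eta$.*

*Sketch of proof.* For (a), teach a point on the segment from $\theta^\dagger$ to $\bar\theta$. For (b), apply the stationarity identity to clean and added samples together. For (c), compare distances between policies and between parameters. ∎

**Corollary 5.** *Let $0<\epsilon'\le\epsilon/2$. If $\Delta>0$, then*
$$\hat n_{\rm DPO}\le2\left\lceil(\bar n\beta^2+\lambda)\frac{|\Delta^2-\epsilon'^2|}{2\xi_{\max}\Delta}\big(3\|\theta^\dagger\|+\|\theta_\mu\|+\sqrt{\epsilon'}\big)\right\rceil.$$
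*If $\bar n=0$, then $\hat n_{\rm DPO}\le2\lceil\lambda(T-\sqrt{\epsilon'})^2/(2\xi_{\max})\rceil$.*

**Remark 3.** These are the upper bounds in Section 5 of Nika et al., except that their first bound has $\bar n\beta$ in place of $\bar n\beta^2$. Ours implies theirs for $\beta\le1$, and theirs can fail for large $\beta$ (Example 3). We replace their explicit two-group datasets by identical samples.

Parts (b) and (c) give a corrected form of their lower bounds. The positive part is necessary, because without it the bounds tend to infinity with $\epsilon'$. We also drop their rounding to an even integer, since by (b) the optimum can be odd.

## 6 Comparison between RLHF and DPO

Combining the two preceding sections gives the comparison theorem of Nika et al., again with a positive part.

**Theorem 6.** *Let $\gamma=0$, assume the hypotheses of Theorem 4(c), and let $\epsilon'\ge\epsilon/\eta$. If $\omega^\dagger\neq0$ is acceptable for RLHF, then $\hat n_{\rm DPO}\ge\kappa_1\hat n_{\rm RLHF}$, where*
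$$\kappa_1=\frac{\lambda(T-\sqrt{\epsilon'})_+^2/\xi_{\max}-\bar n}{\big\lceil(\lambda\|\omega^\dagger\|^2+2\bar n\|\omega^\dagger\|)/\xi_{\max}\big\rceil}.$$

## 7 Related Work

**Teaching and poisoning linear learners.** Lemma A.1 below is a finite-sample form of a known threshold. Liu and Zhu (2016) proved it without clean data. Lu et al. (2023, Theorem 2 and Example 2) proved it for mixtures of clean and poisoned distributions. Cancelling the clean gradient is the idea behind the KKT attack of Koh et al. (2022), and the sample $tg/c$ appears in the appendix of Nika et al. Hoang (2024) uses gradient inversion to study manipulation by a single point.

Liu and Zhu also showed that, without clean data, one sample teaches a homogeneous decision boundary, because the parameter may be rescaled. We carry this idea over to policies and pre-existing data, where it replaces the optimization in the proof of the main theorem.

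**Policy teaching.** The reduction to neighboring policies is due to Rakhsha et al. (2021). We derive it in Lemma A.2 from the performance difference identity of Kakade and Langford (2002).

**Poisoning preference data.** Yang et al. (2026) analyze label flips against loglinear DPO in the framework of Nika et al. Their attacker cannot create new comparisons, so the problem becomes combinatorial.

## 8 Concluding Discussion

With unrestricted synthesis, the cost of teaching a parameter is governed by the single number $w^\top\nabla L(w)$. For unregularized RLHF the attacker can make this number arbitrarily small, so no amount of clean data raises the attack cost above one sample. Robustness must therefore come from elsewhere, such as policy regularization or limits on the samples. It would be interesting to determine the exact cost when samples must be actual trajectory pairs of a given environment.

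# Appendix

## A Proofs of Section 4

### A.1 Unregularized RLHF

**Lemma A.1.** *Fix $w$ and $n\ge1$, and put $g=\nabla L(w)$ and $c=w^\top g$. Some $n$ samples teach $w$ if and only if $c\le n\xi_{\max}$. In that case $n$ copies of $z=(1+e^t)g/n$ do so, where $t=\xi^{-1}(c/n)$, and $\|z\|\le x^\star\|g\|/(n\xi_{\max})$.*

*Proof.* The enlarged loss is strongly convex. So $z_1,\dots,z_n$ teach $w$ exactly when its gradient vanishes at $w$, that is, when
$$g=\sum_{j=1}^n\frac{z_j}{1+e^{w^\top z_j}}.\tag{5}$$
Taking the inner product with $w$ gives $c=\sum_j\xi(w^\top z_j)\le n\xi_{\max}$.

Conversely, the stated $z$ has $w^\top z=(1+e^t)\xi(t)=t$, so its $n$ copies satisfy (5). The norm bound holds because $1+e^t\le1+e^{x^\star}=x^\star/\xi_{\max}$. ∎

**Lemma A.2.** *If $\beta=0$ and all entries of $M^\top\omega$ are positive, then $\omega$ is acceptable.*

*Proof.* For the reward $r_\omega$, let
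$$G(s,a)=V^{\pi^\dagger}(s)-r_\omega(s,a)-\gamma\sum_{s'}P(s,a,s')V^{\pi^\dagger}(s'),$$
so that $G(s,\pi^\dagger(s))=0$. Under any policy $\pi$, the expectation of $\sum_k\gamma^kG(s_k,a_k)$ telescopes, giving
$$(1-\gamma)\big(V^{\pi^\dagger}(\rho)-V^\pi(\rho)\big)=\sum_{s,a}d^\pi(s)\pi(a|s)G(s,a).$$
For $\pi=\pi^\dagger\{s,a\}$, the left side is an entry of $M^\top\omega$ and the right side is $d^\pi(s)G(s,a)$. Hence $G(s,a)>0$ whenever $a\ne\pi^\dagger(s)$.

For an optimal $\pi$ the left side is at most $0$, so $\pi$ agrees with $\pi^\dagger$ wherever $d^\pi(s)>0$. Since $d^\pi\ge(1-\gamma)\rho$, we get $\|\pi-\pi^\dagger\|_1=0$. ∎

**Proof of Theorem 1.**

(a) Since $c\le n\xi_{\max}$, Lemma A.1 shows that the samples teach $\omega^\dagger$, which is acceptable by Lemma A.2. If $c\neq0$, then $(1+e^t)/n=t/c$.

(b) By Lemma A.2, $w=\delta\omega^\dagger$ is acceptable for every $\delta>0$. As $\delta\to0$, we have $w^\top\nabla L(w)\to0$. So for small $\delta$, Lemma A.1 applies with $n=1$. The right side of (4) is the ceiling of a positive number, hence at least $1$.

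(c) Let $w$ be the given point, $g=\nabla L(w)$, and $n$ the stated count. By (1),
$$R\|g\|\le KR(R+\|\bar\omega\|)\le n\xi_{\max}.$$
Thus $w^\top g\le n\xi_{\max}$, and Lemma A.1 gives samples of norm at most $x^\star/R$.

Now suppose that (2) holds, and put $\omega_0=M(M^\top M)^+\epsilon'\mathbf 1=(M^\top)^+\epsilon'\mathbf 1$. Then $\|\omega_0\|\le R_0$. The difference $\omega^\dagger-\omega_0=(I-M(M^\top M)^+M^\top)\bar\omega$ lies in $\ker M^\top$, so $\omega_0\in\Omega$. If $M$ has rank $d$, then $\omega_0=\omega^\dagger$, and (3) gives $x^\star/R_0\le x^\star/\|\omega^\dagger\|\le2/(1-\gamma)$. ∎

### A.2 Regularized RLHF

**Proof of Theorem 3.** We have $\|\nabla L(\omega^\dagger)\|\le\lambda\|\omega^\dagger\|+\sum_i\|x_i\|$ and $\|x_i\|\le2/(1-\gamma)$. Apply Cauchy–Schwarz and Lemma A.1. ∎

## B Proofs of Section 5

**Lemma B.1.** *$\|\pi_\theta-\pi_{\theta'}\|_1\le\|\theta-\theta'\|$. Hence $\Theta$ contains the closed ball of radius $\sqrt\epsilon$ about $\theta^\dagger$.*

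*Proof.* Fix $s$ and a direction $v$, and put $f(a)=v^\top\psi(s,a)$. The derivative of $\pi_\theta(a|s)$ along $v$ is $\pi_\theta(a|s)(f(a)-\mathbb Ef)$, where the expectation is under $\pi_\theta(\cdot|s)$. The absolute values of these derivatives sum to
$$\mathbb E|f-\mathbb Ef|\le(\mathbb Ef^2)^{1/2}\le\|v\|.$$
Integrate along the segment from $\theta$ to $\theta'$ and average over $s\sim\rho$. ∎

**Proof of Theorem 4.** By Lemma A.1, enough samples teach $\theta^\dagger$, so an optimal attack exists. The same lemma replaces any nonempty attack by equally many identical samples.

(a) If $\Delta\le h$, then $\bar\theta\in\Theta$ and no sample is needed. Otherwise, let $\theta\in\Theta$ be the point at distance $h$ from $\theta^\dagger$ on the segment to $\bar\theta$. Then $w=\theta-\theta_\mu$ satisfies $\|w\|\le T+h$ and $\|w-\bar w\|=\Delta-h$. Since $\|x_i\|\le2\beta$, we have $K\le\bar n\beta^2+\lambda$. Apply (1) and Lemma A.1.

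(b) Suppose $n\ge0$ samples teach $w=\theta-\theta_\mu$ with $\theta\in\Theta$. The inner product of the stationarity equation with $w$ gives
$$\lambda T_\epsilon^2\le\lambda\|w\|^2=\sum_i\xi(w^\top x_i)+\sum_j\xi(w^\top z_j)\le(\bar n+n)\xi_{\max}.$$
If $\bar n=0$ and $T_\epsilon>0$, the point of $\Theta$ nearest to $\theta_\mu$ has $w^\top\nabla L(w)=\lambda T_\epsilon^2$, so Lemma A.1 gives equality. If $\bar n=0$ and $T_\epsilon=0$, no sample is needed.

(c) The first claim follows from Lemma B.1. For the second, put
$$p=\min_{s,a}\rho(s)\pi^\dagger(a|s),\qquad\nu=\min_{\|v\|=1}\max_{s,a,a'}v^\top\big(\psi(s,a)-\psi(s,a')\big).$$
Full support gives $p>0$. Injectivity gives $\nu>0$, since a vector orthogonal to all the feature differences does not affect the policy. Take $\eta=p^2/\max\{2/\nu,T\}^2$.

If $\sqrt\epsilon>p$, then $\sqrt{\epsilon'}\ge T$ and there is nothing to prove. Otherwise let $\theta\in\Theta$. Each coordinate of a difference of two distributions is at most half its $\ell_1$ norm in absolute value. So $q(s,a)=\pi_\theta(a|s)/\pi^\dagger(a|s)$ satisfies $|q-1|\le\sqrt\epsilon/(2p)\le\frac12$, and hence $|\log q|\le\sqrt\epsilon/p$. Therefore
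$$(\theta-\theta^\dagger)^\top\big(\psi(s,a)-\psi(s,a')\big)=\log q(s,a)-\log q(s,a')\le2\sqrt\epsilon/p .$$
Thus $\|\theta-\theta^\dagger\|\le2\sqrt\epsilon/(p\nu)\le\sqrt{\epsilon'}$, and the triangle inequality gives the claim. ∎

**Proof of Corollary 5.** We use $\lceil y\rceil\le2\lceil y/2\rceil$. The second bound then follows from Theorem 4(b) and (c).

For the first, no sample is needed if $\epsilon\ge4$ or $\Delta\le\sqrt\epsilon$. So assume $\epsilon'<2$ and $\Delta>\sqrt{2\epsilon'}$. As $T\le\|\theta^\dagger\|+\|\theta_\mu\|$, it suffices by Theorem 4(a) to find $0<h\le\sqrt{2\epsilon'}$ with
$$(\Delta-h)(T+h)\le(\Delta-\epsilon'^2/\Delta)(T+\sqrt{\epsilon'}).$$
If $\Delta\ge2\sqrt{\epsilon'}$, take $h=\sqrt{\epsilon'}$, which is at least $\epsilon'^2/\Delta$. Otherwise take $h=\sqrt{2\epsilon'}$. Then $1+h/\Delta>\sqrt2$, so $T+h\le(1+h/\Delta)(T+\sqrt{\epsilon'})$. Finally, $(\Delta-h)(1+h/\Delta)=\Delta-2\epsilon'/\Delta\le\Delta-\epsilon'^2/\Delta$. ∎

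## C Proofs of Section 6

**Proof of Theorem 6.** The claim is trivial if $\kappa_1\le0$. Otherwise, the numerator of $\kappa_1$ is at most $\hat n_{\rm DPO}$ by Theorem 4, and its denominator is at least $\hat n_{\rm RLHF}$ by Theorem 3. ∎

## D Counterexamples

Each example has one state and one clean sample.

**Example 1 (the printed direction).** Let $\gamma=0$, $\lambda=1/(1+e)$ and $\epsilon'=\frac14$. The actions $a_0,a_1,a_2$ have features $(\frac14,0)$, $(0,\frac12)$ and $(0,-\frac12)$, and the target is $a_0$. The clean sample prefers $a_1$ to $a_2$, so $x_1=(0,1)$ and $\bar\omega=(0,1)$.

The columns of $M$ are $m_1=(\frac14,-\frac12)$ and $m_2=(\frac14,\frac12)$. Formula (2) gives $\omega^\dagger=(1,0)$, and (3) holds. This point is also the true projection, since both constraints are tight there and $\omega^\dagger-\bar\omega=3m_1+m_2$.

Here $c=\lambda=\xi(1)$, so $n=t=1$, and the printed attack is the single sample $(1,0)$. The enlarged loss separates by coordinates and is minimized at $(1,1)$. The learner therefore plays $a_1$, and the attack is infeasible for every $\epsilon<4$.

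**Example 2 (the constant $K$).** Let $\gamma=0.99$, $\lambda=1$ and $\epsilon'=0.02$. The target action has feature $1$ and the other action has feature $-1$. The clean sample prefers always playing the other action to always playing the target, so $x_1=-200$.

Then $M=2$, $\Omega=[0.01,\infty)$ and $\omega^\dagger=0.01$, and (3) holds. Also $R_0<0.015$ and $\bar\omega^2=\xi(\bar\omega x_1)<1$, so the right side of (4) equals $1$. But on $\Omega$ we have $\omega L'(\omega)\ge100\,\omega\ge1>3\xi_{\max}$. By Lemma A.1, reaching the margin takes at least four samples.

**Example 3 (the factor $\beta^2$).** Take two actions with $\psi=\pm1$, and let $\theta_\mu=0$, $\lambda=1$, $x_1=-2\beta$ and $\theta^\dagger=2/\beta$. Put $\sqrt\epsilon=\tanh(2/\beta)-\tanh(1/\beta)\le1/\beta$ and $\epsilon'=\epsilon/2$.

Since $\|\pi_\theta-\pi^\dagger\|_1=|\tanh\theta-\tanh\theta^\dagger|$, every acceptable $\theta$ is at least $1/\beta$. Thus $\theta L'(\theta)\ge\beta\theta\ge1$ on $\Theta$, and $\hat n_{\rm DPO}\ge4$.

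As $\beta\to\infty$, we have $\bar\theta^2/2\le L(\bar\theta)\le L(-\beta^{-1/2})\to0$, so $\Delta\to0$. For $\beta\ge1$ we also have $\Delta\ge2/\beta\ge\epsilon'$. The bound with $\bar n\beta$ in place of $\bar n\beta^2$ is then at most $2\lceil7(1+1/\beta)\Delta/(2\xi_{\max})\rceil$, which equals $2$ for large $\beta$.
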